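# CONVERGENCE OF THE ITERATES OF LINEARLY CONSTRAINED GENERATING SET SEARCH, WITH AND WITHOUT A JUMP TO THE WORKING FACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon showed that generating set search identifies active constraints along convergent subsequences. As an acceleration, they proposed a trial step, or jump, onto the face defined by the nearby constraints. We ask whether the iterates themselves converge, and find that the answer depends on this step. Without it, coordinate search with the usual quadratic sufficient decrease test fails to converge on a bound constrained quadratic program in three variables, from almost every starting point and for every polling order. With it, every bounded sequence of iterates has finite length and converges to a Karush–Kuhn–Tucker point. For this we assume a locally Lipschitz gradient, the Kurdyka–Łojasiewicz property, bounded search directions, and contraction factors bounded away from zero. Neither strict complementarity nor isolation of the solution is needed. For bounded runs on quadratic programs, convex or not, the jump lowers the worst-case number of iterations needed to reach step length $\tau$ from order $1/\tau$ to $O(\log(1/\tau))$. We also determine which regular forcing functions $\rho$ guarantee convergence when additional search directions may be chosen freely. The exact condition is $\sup_{t\le1}t^2/\rho(t)<\infty$ with the jump, and $\int_0^1t/\rho(t)\,dt<\infty$ without it.

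**Key words.** generating set search, direct search, linear constraints, active sets, convergence of iterates, Kurdyka–Łojasiewicz inequality

**AMS subject classifications.** 90C56, 90C30, 65K05

## 1. Introduction

We study the sequence of iterates that generating set search (GSS) produces for the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax\le b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $f$ is smooth but its derivatives are unavailable.

GSS polls along directions that conform to a *working set*, made up of the constraints within one step length $\Delta_k$ of the iterate $x_k$ [13, 17]. Lewis and Torczon [15] proved that along any convergent subsequence of unsuccessful iterates, the working sets carry information about the constraints active at the limit. They also introduced the projection $\hat x_k$ of $x_k$ onto the face where all the working constraints hold with equality, and showed numerically that trying $\hat x_k$ speeds up the search. Their theorems leave open whether different subsequences can have different limits, and thus identify different active sets.

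This can happen on a very simple problem. In Theorem 6.1, coordinate search with the forcing function $\rho(t)=t^2$ sweeps back and forth forever along an edge of solutions of a quadratic program. The reason is a mismatch of orders. At an unsuccessful iteration, $x_k$ may lie at a distance of order $\Delta_k$ from a constraint with a positive multiplier, so that a decrease of order $\Delta_k$ remains available. A successful step need only use up a decrease of order $\Delta_k^2$. The search can therefore travel a fixed distance at every scale. Polling along the outward normals, as in [15, Section 6], does not prevent this (Proposition 6.2).

Trying $\hat x_k$ does prevent it, at a cost of one evaluation per unsuccessful iteration. For bounded runs on problems with the Kurdyka–Łojasiewicz (KL) property, Theorems 4.2 and 6.4 give exact conditions on $\rho$. Convergence is guaranteed with the jump if and only if

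$$\sup_{0<t\le1}\frac{t^2}{\rho(t)}<\infty, \tag{B}$$

and without it if and only if

$$\int_0^1\frac{t^2}{\rho(t)}\,\frac{dt}{t}<\infty. \tag{D}$$

Here $\rho$ has the regularity described in Section 2, and the necessity statements use the freedom to add search directions. For $\rho(t)=t^p$ the conditions read $p\le2$ and $p<2$. The customary choice $p=2$ is thus the one power for which the jump decides the matter. For this choice we also obtain rates of convergence, and identification results that hold at every sufficiently large iteration.

Earlier local results for direct search concern isolated nondegenerate minimizers [9] or strongly convex objectives [8], in both cases without constraints. For linear constraints, the complexity bounds of Gratton et al. [11] and of Roberts and Royer [18] control a measure of stationarity. The latter work also gives a theoretical reason for polling outside the approximate tangent cone. Finite identification without derivatives has been proved for a line search method with bounds [6] and, at nondegenerate points, for a model-based method [14]. Audet [3] constructed special objectives on which unconstrained pattern search with simple decrease has many limit points. We know of no earlier result on the convergence of the whole sequence of linearly constrained GSS iterates when solutions are not isolated.

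The derivation of finite length from a KL inequality is a well-established technique [1, 2, 5]. Its usual hypothesis is that the subgradients at the iterates are bounded by the step lengths. This fails for GSS, whose iterates may never touch the boundary. We apply the inequality at the points $\hat x_k$ instead, although the search may never accept them.

Section 3 contains the part of the analysis that does not depend on an algorithm. Section 4 applies it to GSS, Section 5 treats identification, and Section 6 gives the counterexamples.

## 2. Notation

Let $\Omega=\{x\mid Ax\le b\}$. We scale the rows $a_i^T$ of $A$ to unit Euclidean norm and write $s_i(x)=b_i-a_i^Tx$. For $x\in\Omega$ and $\varepsilon\ge0$, the working set is $I(x,\varepsilon)=\{i\mid s_i(x)\le\varepsilon\}$, and the active set is $\mathcal A(x)=I(x,0)$. The cone generated by $\{a_i\mid i\in I(x,\varepsilon)\}$ is $N(x,\varepsilon)$, and its polar is $T(x,\varepsilon)$. The projection of $v$ onto a cone $K$ is $[v]_K$.

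The *working face* is
$$F(x,\varepsilon)=\{y\in\Omega\mid s_i(y)=0\text{ for all }i\in I(x,\varepsilon)\}.$$
Let $P(x,\varepsilon)$ be the projection of $x$ onto this face, with $P(x,\varepsilon)=x$ if the face is empty.

Throughout, $f$ is continuously differentiable near $\Omega$, and $\nabla f$ is Lipschitz on bounded subsets of $\Omega$. The quantity
$$\pi(x)=\|[-\nabla f(x)]_{T(x,0)}\|$$
is the distance from $0$ to the subdifferential at $x$ of $f$ plus the indicator of $\Omega$. It vanishes exactly at the Karush–Kuhn–Tucker (KKT) points.

We call (1.1) a *KL problem* if for each $\bar x\in\Omega$ there are $r>0$ and a continuous concave $\psi:[0,r)\to[0,\infty)$ such that $\psi(0)=0$, $\psi'$ is continuous and positive on $(0,r)$, and

$$\psi'\big(f(y)-f(\bar x)\big)\,\pi(y)\ge1 \tag{2.1}$$

whenever $y\in\Omega$, $\|y-\bar x\|<r$, and $0<f(y)-f(\bar x)<r$. The problem has *exponent* $\beta\in[\frac12,1)$ at $\bar x$ if one can take $\psi(t)=ct^{1-\beta}$. We use three known facts.

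- If $f$ is real analytic or semialgebraic, the problem has an exponent at every point [4].
- If $f$ is quadratic, the problem has exponent $\frac12$ at every point [16].
- If $f$ is constant on a compact set $\omega\subseteq\Omega$, then for a KL problem one pair $(r,\psi)$ serves for all $\bar x\in\omega$ [5, Lemma 6].

A *regular forcing function* has the form $\rho(t)=t\sigma(t)$, where $\sigma$ is positive and nondecreasing, $\sigma(t)\to0$ as $t\downarrow0$, and $\sup_{t\le1}\sigma(2t)/\sigma(t)<\infty$. All forcing functions below are regular. Since $t/\sigma(t)\le\int_0^t ds/\sigma(s)$, condition (D) implies (B).

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem and on the sequence under study, but not on the iteration index. "Large $k$" means all sufficiently large $k$.

## 3. Results concerning convergence of the whole sequence

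We first record a quantitative form of [15, Theorem 3.7].

**Proposition 3.1.** *There are $H,\bar\varepsilon>0$, depending only on $A$ and $b$, with the following properties. For $x\in\Omega$, the point $\hat x=P(x,\varepsilon)$ satisfies $\|\hat x-x\|\le H\varepsilon$. If $\varepsilon\le\bar\varepsilon$, then $F(x,\varepsilon)\ne\emptyset$ and*
$$\pi(\hat x)\le\|[-\nabla f(x)]_{T(x,\varepsilon)}\|+\|\nabla f(\hat x)-\nabla f(x)\|.$$

*Proof.* For each index set $I$ that defines a nonempty face, Hoffman's error bound [12] bounds the distance from $x\in\Omega$ to that face by a multiple of $\max_{i\in I}s_i(x)$. Let $H$ be the largest of these multiples.

If $I$ defines an empty face, then $\min_{y\in\Omega}\max_{i\in I}s_i(y)$ is the attained value of a linear program and is therefore positive. Choose $\bar\varepsilon$ below all such values.

Finally, $T(\hat x,0)\subseteq T(x,\varepsilon)$, and projections are nonexpansive. This gives the last inequality. ∎

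The following assumption lists the properties of GSS that we need.

**Assumption 3.2.** *The sequence $\{x_k\}\subset\Omega$ is bounded, $0<\Delta_k\to0$, and $\mathbb N$ is partitioned into a set $\mathcal S$ and an infinite set $\mathcal U$. For large $k\in\mathcal S$,*
$$\|x_{k+1}-x_k\|\le C\Delta_k,\qquad f(x_k)-f(x_{k+1})\ge c\rho(\Delta_k),\qquad \Delta_k\le\Delta_{k+1}\le C\Delta_k.$$
*There are $0<\theta_{\min}\le\theta_{\max}<1$ such that for large $k\in\mathcal U$,*
$$x_{k+1}=x_k,\qquad \theta_{\min}\le\frac{\Delta_{k+1}}{\Delta_k}\le\theta_{\max},\qquad \|[-\nabla f(x_k)]_{T(x_k,\Delta_k)}\|\le C\big(\Delta_k+\sigma(\Delta_k)\big).$$

Under this assumption $f(x_k)$ eventually decreases to a limit $f_\star$. We put
$$\delta(x)=f(x)-f_\star,\qquad \delta_k=\delta(x_k),\qquad \hat x_k=P(x_k,\Delta_k).$$
By [15, Theorem 3.3], every limit point of $\{x_k\}_{\mathcal U}$ is a KKT point.

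Let $j(k)$ be the largest element of $\mathcal U$ not exceeding $k$. Since $\Delta_k$ does not decrease on $\mathcal S$, for large $k$ we have

$$\Delta_{j(k)}\le\Delta_k/\theta_{\min}. \tag{3.1}$$

If (B) holds, then $\Delta_k\le C\sigma(\Delta_k)$, and Proposition 3.1 gives

$$\pi(\hat x_j)\le C\sigma(\Delta_j)\quad\text{for large }j\in\mathcal U. \tag{3.2}$$

Proposition 3.1 also gives $f(x_j)-f(\hat x_j)\le C\Delta_j$. The purpose of the jump is to improve this bound to

$$f(x_j)-f(\hat x_j)\le C\rho(\Delta_j)\quad\text{for large }j\in\mathcal U. \tag{J}$$

The next lemma is stated for a general merit sequence, because Section 4.3 requires one other than $\{\delta_k\}$.

**Lemma 3.3.** *Let Assumption 3.2 hold for a KL problem. Let $\{v_k\}$ be eventually nonincreasing with limit $0$, and let $\mathcal S'\subseteq\mathcal S$ be such that $v_k-v_{k+1}\ge c\rho(\Delta_k)$ for large $k\in\mathcal S'$. Suppose that either*

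1. *(B) holds and $v_j\le C\max\{\delta(\hat x_j),\sigma(\Delta_j)^2\}$ for large $j\in\mathcal U$; or*
2. *(D) holds and $v_j\le C\max\{\delta(\hat x_j),\Delta_j\}$ for large $j\in\mathcal U$.*

*Then $\sum_{k\in\mathcal S'}\Delta_k<\infty$.*

*Proof.* The set $\omega$ of limit points of $\{x_k\}$ is compact, and $f=f_\star$ on $\omega$. Choose $\psi$ so that (2.1) holds uniformly on $\omega$. Both $\operatorname{dist}(\hat x_j,\omega)$ and $\delta(\hat x_j)$ tend to zero.

Consider a large $j\in\mathcal U$ with $v_j>0$. If $v_j\le C\delta(\hat x_j)$, then (2.1) applies at $\hat x_j$. By concavity and (3.2),
$$1\le\psi'(\delta(\hat x_j))\,\pi(\hat x_j)\le C\psi'(v_j/C)\,\sigma(\Delta_j).$$
If instead $v_j\le C\sigma(\Delta_j)^2$, then $1\le\sqrt{C/v_j}\,\sigma(\Delta_j)$. If $v_j\le C\Delta_j$, then $1\le\sigma(\Delta_j)/\sigma(v_j/C)$. Define
$$w(t)=C\psi'(t/C)+\begin{cases}\sqrt{C/t}&\text{in case 1},\\ 1/\sigma(t/C)&\text{in case 2}.\end{cases}$$
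In both cases $w$ is nonincreasing and integrable near $0$, and $w(v_j)\sigma(\Delta_j)\ge1$.

Now let $k\in\mathcal S'$ be large, and let $j=j(k)$. Then $0<v_k\le v_j$. By (3.1) and the regularity of $\rho$, we have $\sigma(\Delta_j)\le C\sigma(\Delta_k)$. Hence $1/\sigma(\Delta_k)\le Cw(v_j)\le Cw(v_k)$, and
$$\Delta_k=\frac{\rho(\Delta_k)}{\sigma(\Delta_k)}\le C(v_k-v_{k+1})\,w(v_k)\le C\int_{v_{k+1}}^{v_k}w(t)\,dt.$$
Summing over $k$ proves the lemma. ∎

**Theorem 3.4.** *Let Assumption 3.2 hold for a KL problem. Suppose either that (B) and (J) hold, or that (D) holds. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a KKT point.*

*Proof.* Take $v_k=\delta_k$ and $\mathcal S'=\mathcal S$ in Lemma 3.3. Under (B) and (J), for large $j\in\mathcal U$,
$$\delta_j\le\delta(\hat x_j)+C\Delta_j\sigma(\Delta_j)\le\delta(\hat x_j)+C\sigma(\Delta_j)^2,$$
which gives case 1. Under (D), the bound $\delta_j\le\delta(\hat x_j)+C\Delta_j$ gives case 2. The path therefore has finite length. Its limit is the limit of $\{x_k\}_{\mathcal U}$, which is a KKT point. ∎

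GSS is normally stopped when $\Delta_k$ falls below a tolerance. We therefore measure its speed by
$$k(\tau)=\min\{k\mid\Delta_k<\tau\},\qquad \tau\downarrow0.$$

**Theorem 3.5.** *Let Assumption 3.2 hold for a KL problem, with $\rho(t)=t^2$.*

1. *Suppose that (J) holds and that the problem has exponent $\beta$ at the limit $x_\star$. Then for large $k$,*
$$\delta_k\le C\Delta_k^{1/\beta},\qquad\|x_k-x_\star\|\le C\Delta_k^{(1-\beta)/\beta}. \tag{3.3}$$
*If $\beta=\frac12$, then $x_k\to x_\star$ R-linearly and $k(\tau)=O(\log(1/\tau))$. If $\beta>\frac12$, then $k(\tau)=O(\tau^{1/\beta-2})$.*
2. *Whether or not (J) holds, $k(\tau)=O(1/\tau)$.*

*Proof.* We begin with Part 1. For large $j\in\mathcal U$, (2.1) and (3.2) give $\delta(\hat x_j)\le C\Delta_j^{1/\beta}$. (This is trivial if $\delta(\hat x_j)\le0$.) Since $1/\beta\le2$, (J) gives $\delta_j\le C\Delta_j^{1/\beta}$. The first bound in (3.3) now follows from $\delta_k\le\delta_{j(k)}$ and (3.1).

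For large $k\in\mathcal S$ we then have
$$\Delta_k\le C\,\frac{\delta_k-\delta_{k+1}}{\Delta_k}\le C\,\frac{\delta_k-\delta_{k+1}}{\delta_k^{\beta}}\le C\int_{\delta_{k+1}}^{\delta_k}t^{-\beta}dt.$$
Summation yields $\|x_k-x_\star\|\le C\delta_k^{1-\beta}$, and hence the second bound.

Next we use the standard potential $E_k=\delta_k+\mu\Delta_k^2$ (see, e.g., [6]). If $\mu>0$ is small enough, Assumption 3.2 gives $E_k-E_{k+1}\ge c\Delta_k^2$ for large $k$, both in $\mathcal S$ and in $\mathcal U$. Also $E_k\le C\Delta_k^{1/\beta}$.

When $\beta=\frac12$, it follows that $E_k$ decreases geometrically. So do the bounds $\Delta_k\le C\sqrt{E_k}$ and $\|x_k-x_\star\|\le C\sqrt{E_k}$. For general $\beta$, there is a fixed $K$ such that
$$E_k-E_{k+1}\ge c\max\{\tau^2,E_k^{2\beta}\}\quad\text{for }K\le k<k(\tau).$$
Thus

$$k(\tau)\le K+C\int_0^{E_K}\frac{dt}{\max\{\tau^2,t^{2\beta}\}}, \tag{3.4}$$

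which has the stated order.

For Part 2, concavity gives $t\psi'(t)\le\psi(t)$. The uniform form of (2.1) and (3.2) therefore give $\delta(\hat x_j)\le C\Delta_j$ for large $j\in\mathcal U$. Hence $\delta_j\le C\Delta_j$, and by (3.1), $E_k\le C\Delta_k$ for large $k$. So (3.4) holds with $\beta=1$. ∎

The last result of this section adapts the argument of [15, Theorem 3.4, Part 1]. Only the gradients are assumed to converge.

**Lemma 3.6.** *Let Assumption 3.2 hold. Let $x_\star$ be a KKT point, and put $g=\nabla f(x_\star)$ and $\ell(x)=g^T(x-x_\star)$. If $\nabla f(x_k)\to g$, then $-g\in N(x_j,\Delta_j)$ and $\ell(\hat x_j)=0$ for large $j\in\mathcal U$.*

*Proof.* The vectors $[-g]_{T(x_j,\Delta_j)}$ tend to zero along $\mathcal U$ and take only finitely many values, so they eventually vanish. Then $-g=\sum_{i\in I(x_j,\Delta_j)}\lambda_ia_i$ with $\lambda_i\ge0$, and $\ell(\hat x_j)=-\sum_i\lambda_is_i(x_\star)\le0$. On the other hand, $\ell\ge0$ on $\Omega$ because $x_\star$ is a KKT point. ∎

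## 4. Convergence of generating set search

### 4.1. The algorithm

The method below is Algorithm 4.1 of [15], with a general forcing function and no stopping test.

> **Algorithm 4.1.** Choose $x_0\in\Omega$, $0<\Delta_0\le\Delta_{\max}<\infty$, and $\varepsilon_{\max}>0$. For $k=0,1,\dots$:
>
> **Step 1.** Set $\varepsilon_k=\min\{\varepsilon_{\max},\Delta_k\}$ and $T_k=T(x_k,\varepsilon_k)$. Choose a finite *core set* $\mathcal G_k$ of unit vectors that generates $T_k$ and satisfies
> $$\max_{d\in\mathcal G_k}v^Td\ge\kappa_{\min}\|[v]_{T_k}\|\quad\text{whenever }[v]_{T_k}\ne0. \tag{4.1}$$
> Choose a finite set $\mathcal H_k$ of additional directions.
>
> **Step 2.** In any order, evaluate $f$ at points $x_k+\tilde\Delta(d)d$, where $d\in\mathcal G_k\cup\mathcal H_k$ and $\tilde\Delta(d)=\max\{t\in[0,\Delta_k]\mid x_k+td\in\Omega\}$. A point is *acceptable* if its value is less than $f(x_k)-\alpha_k\rho(\Delta_k)$. The poll may end once an acceptable point has been found or all of $\mathcal G_k$ has been tried.
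>
> **Step 3.** If an acceptable point was found, take one as $x_{k+1}$, set $\Delta_{k+1}=\min\{\Delta_{\max},\phi_k\Delta_k\}$, and put $k$ in $\mathcal S$.
>
> **Step 4.** Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$, and put $k$ in $\mathcal U$.

We require $\kappa_{\min}>0$, $1\le\phi_k\le\phi_{\max}$, and $0<\theta_{\min}\le\theta_k\le\theta_{\max}<1$. The $\alpha_k$ must lie in a compact subset of $(0,\infty)$, and the directions in $\mathcal H_k$ must be uniformly bounded. The lower bound on $\theta_k$ and the bound on $\mathcal H_k$ are not imposed in [15], but the implementation described there satisfies both. Its choice $\alpha_k=\alpha\max\{|f_{\rm typ}|,|f(x_k)|\}$ is admissible whenever the iterates are bounded.

A *run* is any sequence that the algorithm can produce. A run is *jumping* if, at every unsuccessful iteration, $P(x_k,\varepsilon_k)$ either equals $x_k$ or is among the rejected points. The corresponding direction $(P(x_k,\varepsilon_k)-x_k)/\Delta_k$ has norm at most $H$, so it may be placed in $\mathcal H_k$. Both strategies of [15, Section 5.1] produce jumping runs.

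### 4.2. Convergence results

**Theorem 4.2.** *Consider a bounded run of Algorithm 4.1 on a KL problem. Suppose either that the run is jumping and (B) holds, or that (D) holds. Then the run has finite length and converges to a KKT point.*

*Proof.* We show that every bounded run satisfies Assumption 3.2, following [15, Theorems 4.2 and 4.3].

Since $\{f(x_k)\}$ is bounded, $\sum_{k\in\mathcal S}\rho(\Delta_k)<\infty$. If $\mathcal S$ is infinite, then $\Delta_k\to0$ along $\mathcal S$. Any other step length after the first success is at most $\phi_{\max}$ times the step length at the preceding success. If $\mathcal S$ is finite, the step lengths eventually decrease geometrically. In either case $\Delta_k\to0$. Consequently $\mathcal U$ is infinite and $\varepsilon_k=\Delta_k$ for large $k$.

Let $k\in\mathcal U$ be large. For $d\in\mathcal G_k$ the full step $x_k+\Delta_kd$ is feasible and was rejected. Taylor's theorem gives
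$$-\nabla f(x_k)^Td\le C\Delta_k+\alpha_k\sigma(\Delta_k),$$
and (4.1) then gives the last inequality of Assumption 3.2. The remaining requirements are built into the algorithm.

A jumping run satisfies (J) by definition, so Theorem 3.4 applies. ∎

Since quadratic programs have exponent $\frac12$, Theorem 3.5 has the following consequence.

**Corollary 4.3.** *Let $f$ be quadratic, not necessarily convex, and let $\rho(t)=t^2$. Every bounded jumping run converges R-linearly to a KKT point and satisfies $k(\tau)=O(\log(1/\tau))$.*

*Remark 4.4.* Under (B), one can also obtain (J) by trying the reversed core directions $-\mathcal G_k$ at every unsuccessful iteration. This costs $|\mathcal G_k|$ evaluations instead of one.

To see this, let $k\in\mathcal U$ be large and put $v=x_k-\hat x_k$, which lies in $T_k$. Comparing support functions in (4.1) shows that $\operatorname{conv}(\mathcal G_k\cup\{0\})$ contains every vector in $T_k$ of norm at most $\kappa_{\min}$. By Carathéodory's theorem, $v=\sum_dc_dd$ with at most $n+1$ terms and $0\le c_d\le H\Delta_k/\kappa_{\min}$.

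Let $\gamma=\min\{1,\kappa_{\min}/H\}$. The point $x_k-\gamma c_dd$ satisfies the working constraints, because $x_k-v$ does and every term of $v$ lies in $T_k$. It satisfies the other constraints because $\gamma c_d\le\Delta_k$. Hence $\tilde\Delta(-d)\ge\gamma c_d$, and the rejection of $-d$ gives $c_d\nabla f(x_k)^Td\le C\rho(\Delta_k)$. Summing over $d$ and applying Taylor's theorem gives (J).

### 4.3. Convex objectives

If the same generators are reused whenever a working set recurs, as recommended in [15, Section 4.1], then the core directions come from a finite set. For convex objectives this makes the jump unnecessary.

We use the following observation here and in Section 5. Suppose that $\nabla f(x_k)\to g$ in a bounded run, and fix a finite set of directions. Then

$$\text{for large }k,\text{ any accepted direction }d\text{ from this set satisfies }g^Td\le0. \tag{4.2}$$

Indeed, if $g^Td>0$, then $f$ increases along the whole step once $k$ is large.

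**Theorem 4.5.** *Let (1.1) be a KL problem in which $f$ is convex and $\nabla f$ is Lipschitz on $\mathbb R^n$. Let (B) hold. Then every bounded run whose search directions come from a finite set has finite length and converges to a minimizer.*

*Proof.* Let $x_\star$ be a limit point of $\{x_k\}_{\mathcal U}$. It is a KKT point, hence a minimizer, and $f(x_\star)=f_\star$. Define $g$ and $\ell$ as in Lemma 3.6, and put $q=f-f_\star-\ell$. Then $q\ge0$ on $\mathbb R^n$ and $\ell\ge0$ on $\Omega$, so both $q(x_k)$ and $\ell(x_k)$ tend to zero.

If $M$ is the Lipschitz constant of $\nabla f$, nonnegativity of $q$ gives $\|\nabla q\|^2\le2Mq$. It follows that $\nabla f(x_k)\to g$, and that $\sqrt q$ is Lipschitz with constant $L=\sqrt{M/2}$.

Let $\mathcal S'$ be the set of successful iterations whose direction satisfies $g^Td=0$. By (4.2) and finiteness, there is $c_0>0$ such that every large $k\in\mathcal S\setminus\mathcal S'$ decreases $\ell$ by at least $c_0\|x_{k+1}-x_k\|$. Steps in $\mathcal S'$ leave $\ell$ unchanged. The steps outside $\mathcal S'$ therefore have finite total length.

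Define
$$\Psi=\sqrt q+(L/c_0)\,\ell,\qquad v_k=\Psi(x_k)^2.$$
A step with large $k\in\mathcal S\setminus\mathcal S'$ does not increase $\Psi$. For $k\in\mathcal S'$,
$$v_k-v_{k+1}\ge q(x_k)-q(x_{k+1})=f(x_k)-f(x_{k+1})\ge c\rho(\Delta_k).$$
For large $j\in\mathcal U$, Lemma 3.6 gives $\Psi(\hat x_j)^2=\delta(\hat x_j)$. Since $\Psi$ is Lipschitz,
$$v_j\le2\delta(\hat x_j)+C\Delta_j^2\le2\delta(\hat x_j)+C\sigma(\Delta_j)^2.$$
By case 1 of Lemma 3.3, the steps in $\mathcal S'$ also have finite total length. ∎

## 5. Active set identification along the whole sequence

The results of [15] concern tangentially unsuccessful iterations, and the strongest of them concern the auxiliary points $\hat x_k$. For jumping runs we can draw conclusions about $x_k$ itself at every large $k$.

For a KKT point $x_\star$, let $\mathcal A_+$ be the set of constraints that have a positive multiplier in at least one multiplier vector. These constraints define the face exposed by $-\nabla f(x_\star)$ in the sense of Burke and Moré [7]. The enlarged radius in Part 1 below follows the idea of Facchinei, Fischer, and Kanzow [10], but $x_\star$ need not be isolated.

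**Theorem 5.1.** *Let $\rho(t)=t^2$, and let $x_\star$ be the limit of a bounded jumping run on a KL problem.*

1. *If the problem has an exponent at $x_\star$, then $I(x_k,1/|\log\Delta_k|)=\mathcal A(x_\star)$ for large $k$.*
2. *Suppose that all search directions other than the jump come from a finite set. Then $s_i(x_k)=O(\Delta_k^2)$ for $i\in\mathcal A_+$. In particular, $\mathcal A_+\subseteq I(x_k,\varepsilon_k)\subseteq\mathcal A(x_\star)$ for large $k$.*
3. *If, in addition, $\mathcal H_k$ contains no direction but the jump, then $\mathcal A_+\subseteq\mathcal A(x_k)$ for large $k$.*

*Proof.* Constraints inactive at $x_\star$ eventually lie outside any working set whose radius tends to zero. Part 1 follows from this and (3.3), since $\Delta_k^{(1-\beta)/\beta}=o(1/|\log\Delta_k|)$.

For Part 2, define $g$ and $\ell$ as in Lemma 3.6. Averaging multiplier vectors gives one whose support is $\mathcal A_+$. Thus

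$$\ell(x)=\sum_{i\in\mathcal A_+}\lambda_is_i(x),\qquad\lambda_i>0. \tag{5.1}$$

Let $j\in\mathcal U$ be large, and write $N_j=N(x_j,\Delta_j)$. The Moreau decomposition gives $-\nabla f(x_j)=n_j+r_j$ with $n_j\in N_j$ and $\|r_j\|\le C\Delta_j$. Hence $n_j\to-g$, and $-g\in N_j$ by Lemma 3.6.

We claim that $2n_j+g\in N_j$. Describe each of the finitely many possible cones $N_j$ by finitely many homogeneous inequalities. Those that are tight at $-g$ hold at $2n_j+g$ because they hold at $n_j$. The others hold for large $j$ because $2n_j+g\to-g$. This proves the claim.

Every element of $N_j$ has a nonnegative inner product with $\hat x_j-x_j$. Therefore
$$2n_j^T(\hat x_j-x_j)\ge g^T(x_j-\hat x_j)=\ell(x_j),$$
where the equality uses $\ell(\hat x_j)=0$. Taylor's theorem and Proposition 3.1 now give
$$f(x_j)-f(\hat x_j)\ge\tfrac12\ell(x_j)-C\Delta_j^2.$$
Together with (J), this gives $\ell(x_j)\le C\Delta_j^2$.

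We next show by induction that $\ell(x_k)\le\ell(x_j)$ for all $k$ with $j(k)=j$. Suppose this holds for $k$. By (3.1), $\ell(x_k)\le C\Delta_k^2$, so (5.1) shows that $\mathcal A_+\subseteq I(x_k,\Delta_k)$. An accepted jump therefore gives $\ell(x_{k+1})=0$. By (4.2), no other accepted step increases $\ell$. This completes the induction and proves Part 2.

For Part 3, let $k$ be large. Since $\mathcal A_+\subseteq I(x_k,\Delta_k)$, every core direction satisfies $g^Td\ge0$. By (4.2), an accepted core step leaves $\ell$ unchanged, while an accepted jump sets it to zero. So $\ell(x_k)$ is eventually constant. Its limit is zero, and (5.1) gives the conclusion. ∎

In particular, under the hypotheses of Part 3, if $\mathcal A_+=\mathcal A(x_\star)$ and $x_\star$ is a vertex, then the search reaches $x_\star$ in finitely many iterations.

## 6. Counterexamples

In this section $\theta_k=\frac12$, $\phi_k=1$, and $\varepsilon_k=\Delta_k$. We number the unsuccessful iterations $k_0<k_1<\cdots$, so that the step length at $k_j$ is $t_j=2^{-j}\Delta_0$. In Sections 6.1–6.3,
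$$\rho(t)=t^2,\qquad \alpha_k=\alpha\max\{1,|f(x_k)|\},\qquad 0<\alpha<\tfrac15.$$
These choices include the acceptance and update rules used in [15, Section 6], where $\alpha=10^{-4}$.

### 6.1. A quadratic program

Consider the problem

$$\text{minimize }(2+u)y+(2-u)z\quad\text{subject to }-1\le u\le1,\ \ y\ge0,\ \ z\ge0. \tag{6.1}$$

Its solutions form the edge $y=z=0$. Along this edge the multipliers $2+u$ and $2-u$ vary. Let $\mathcal G_k$ consist of the signed coordinate vectors that lie in $T_k$, and let $\mathcal H_k=\emptyset$.

**Theorem 6.1.** *For every $u_0\in[-1,1]$, almost every $(y_0,z_0)\in\mathbb R^2_+$, and every polling order, the run on (6.1) is bounded and has the following properties.*

1. *Every solution of (6.1) is a limit point of $\{x_k\}$.*
2. *Each bound on $u$ belongs to the working set at infinitely many unsuccessful iterations, and is absent from it at infinitely many.*
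3. *$k(\tau)=\tau^{-1+o(1)}$.*

*For $(y_0,z_0)=(\Delta_0/3,2\Delta_0/3)$, Parts 1 and 2 hold and $k(\tau)=\Theta(1/\tau)$.*

*Proof.* The run is bounded because $f\ge y+z$ on $\Omega$. Hence $\Delta_k\to0$.

A step along $e_y$ increases $f$. The direction $-e_y$ belongs to $\mathcal G_k$ exactly when $y>\Delta_k$, and then it decreases $f$ by at least $\Delta_k$. Thus $y$ stays positive and congruent to $y_0$ modulo $\Delta_k$, and at iteration $k_j$ we have $y\le t_j$ for large $j$. The same is true of $z$.

Suppose that neither $y_0/\Delta_0$ nor $z_0/\Delta_0$ is a dyadic rational. Then at iteration $k_j$, for large $j$,
$$(y,z)=t_j(\eta_j,\zeta_j),\qquad (\eta_j,\zeta_j)=2^j(y_0,z_0)/\Delta_0\ \bmod 1.$$
In particular $f(x_k)\to0$, and $\alpha_k=\alpha$ for large $k$.

The objective is affine in $u$ with slope $y-z$. If $\eta_j-\zeta_j>\alpha$, a full step along $-e_u$ would be acceptable. Since iteration $k_j$ is unsuccessful, this direction is not in the core set. Arguing in the same way for $e_u$, we find that at iteration $k_j$,

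$$\eta_j-\zeta_j>\alpha\ \Rightarrow\ u\le-1+t_j,\qquad \zeta_j-\eta_j>\alpha\ \Rightarrow\ u\ge1-t_j. \tag{6.2}$$

The doubling map of the two-dimensional torus is ergodic for Lebesgue measure. By Birkhoff's theorem, for almost every $(y_0,z_0)$ each hypothesis in (6.2) holds on a set of indices $j$ of positive density. This proves Part 2. It also proves Part 1, because the steps tend to zero while $u$ crosses $[-1,1]$ infinitely often.

Fix $\nu\in(0,1)$. For large $j$, positive density implies that both hypotheses in (6.2) occur at indices between $(1-\nu)j$ and $j$. So $u$ travels a distance of at least $1$, in steps of length at most $2^{-(1-\nu)j}\Delta_0$, before iteration $k_j$. Hence $k_j\ge c\,2^{(1-\nu)j}$. Together with Part 2 of Theorem 3.5, this proves Part 3.

For the special starting point, $(\eta_j,\zeta_j)$ alternates between $(\frac13,\frac23)$ and $(\frac23,\frac13)$. The interval is then crossed at every large scale index $j$, so $k_j-k_{j-1}\ge1/t_j$. ∎

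By Corollary 4.3, every jumping run on (6.1) converges R-linearly and has $k(\tau)=O(\log(1/\tau))$.

### 6.2. Polling along the normals

The implementation in [15] places the outward normals of the working constraints in $\mathcal H_k$. The next example shows that this does not guarantee convergence. It uses the obstruction seen in [15, Figure 5.1], where no feasible step along a normal exists.

Let $W=\{(p,h)\mid h\ge\frac34|p|\}$. This wedge has edge directions $r_\pm=(\pm\frac45,\frac35)$ and outward normals $a_\pm=(\pm\frac35,-\frac45)$. Consider

$$\text{minimize }(2+u)h_1+(2-u)h_2\quad\text{subject to }|u|\le1,\ \ (p_1,h_1)\in W,\ \ (p_2,h_2)\in W. \tag{6.3}$$

Choose the core directions separately in each factor. For $u$ we proceed as before. In a wedge we use the coordinate directions if neither side is in the working set, $\{r_\pm,-r_\pm,-a_\pm\}$ if only the side $\pm$ is, and $\{r_+,r_-\}$ if both are. Let $\mathcal H_k$ consist of the normals of the working constraints.

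**Proposition 6.2.** *Start from any $u_0\in[-1,1]$ and $(p_i,h_i)=\xi_i^0r_+$, $i=1,2$. For almost every $(\xi_1^0,\xi_2^0)\in\mathbb R^2_+$ and every polling order, Parts 1–3 of Theorem 6.1 hold for (6.3).*

*Proof.* The run is bounded because $f\ge h_1+h_2$ on $\Omega$. At a point $\xi r_+$, the side $+$ is active and the other side has slack $\frac{24}{25}\xi$. Since $a_+^Ta_+>0$ and $a_+^Ta_-=\frac7{25}>0$, the steps along $a_\pm$ have length zero. The directions $r_\pm$ and $-a_+$ increase $h$. The only acceptable direction in the wedge is therefore $-r_+$, and it is available exactly when $\xi>\frac{25}{24}\Delta_k$.

Thus the iterate stays on the edge, with $\xi$ congruent to $\xi^0$ modulo $\Delta_k$. Once a step along $-r_+$ has been taken, $\xi>\Delta_k/24$ from then on. So at iteration $k_j$, for large $j$, we have $\xi/t_j\in(\frac1{24},\frac{25}{24}]$. It follows that $\xi/t_j$ equals the fractional part of $2^j\xi^0/\Delta_0$ whenever that fractional part exceeds $\frac1{24}$.

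The slope in $u$ is $\frac35(\xi_1-\xi_2)$. The proof of Theorem 6.1 now applies, with the hypotheses of (6.2) replaced by membership in the two nonempty open sets
$$\{(\eta,\zeta)\in(\tfrac1{24},1)^2\mid \pm\tfrac35(\eta-\zeta)>\alpha\}.\qquad∎$$

### 6.3. A limit point that is not stationary

The stationarity result [15, Theorem 4.4] is restricted to tangentially unsuccessful iterations. Without the jump, the other iterates can accumulate at nonstationary points even when the objective is a cubic polynomial.

**Proposition 6.3.** *Add to (6.1) a variable $w\in[0,1]$ and the objective term $(2u^2-1)w$. Let $u_0=1$, $w_0=0$, and $\Delta_0\le\frac14$. Poll $\pm e_u$ before the other coordinate directions, and accept the first acceptable point. Then for almost every $(y_0,z_0)$ the origin is a limit point of the run, although it is not a KKT point.*

*Proof.* While $w=0$, steps in $u$ do not change the slope $y-z$, and $\alpha_k$ does not increase. Once a step in $u$ is accepted, the same step is therefore accepted until its direction leaves the core set. Consequently $|u|\ge\frac34$ whenever $e_w$ is polled. At such points $2u^2-1>0$, so $e_w$ is rejected.

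Thus $w=0$ throughout, and Theorem 6.1 describes the other variables. At the origin, $\partial f/\partial w=-1$. ∎

### 6.4. Necessity of the conditions on the forcing function

**Theorem 6.4.** *Let $\rho$ be a regular forcing function, and let $\alpha_k=1$.*

1. *If (D) fails, then Algorithm 4.1 has a bounded run that does not converge on a linear program in two variables.*
2. *If (B) fails, then it has a bounded jumping run that does not converge on a convex KL problem in three variables whose gradient is Lipschitz.*

*Proof.* For Part 1, minimize $y$ over the points $(u,y)$ with $y\ge0$. Choose $\Delta_0$ with $\sigma(\Delta_0)\le\frac18$, start at $(0,\Delta_0)$, and use the coordinate directions in $T_k$ as the core set.

When $y\le\Delta_k$, we add no directions, and the iteration is unsuccessful. When $y>\Delta_k$, we first try one of the directions
$$(\pm\sqrt{1-\nu^2},\,-\nu),\qquad \nu=2\sigma(\Delta_k)\le\tfrac14.$$
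The step is feasible and decreases $f$ by $2\rho(\Delta_k)$, so it is accepted.

By induction, $\frac34t_j<y\le t_j$ at iteration $k_j$. For $j\ge1$, the steps of length $t_j$ therefore lower $y$ by more than $t_j/2$. The absolute changes in $u$ during these steps sum to at least $t_j/(8\sigma(t_j))$. Since (D) fails,
$$\sum_{j\ge1}\frac{t_j}{\sigma(t_j)}\ge\sum_{j\ge1}\int_{t_j}^{2t_j}\frac{dt}{\sigma(t)}=\infty.$$
We may thus choose the signs so that $u$ rises until it exceeds $1$, falls until it is below $-1$, and so on indefinitely.

For Part 2, the failure of (B) and the monotonicity of $\sigma$ provide negative integer powers of two $\tau_1>\tau_2>\cdots$ such that
$$\nu_i:=4\sigma(\tau_i)/\tau_i\le2^{-i}.$$
Put $y_i=\sum_{l\ge i}(2\nu_l+\tau_l)$. Define $\gamma:\mathbb R\to\mathbb R$ by $\gamma(0)=0$ and by taking $\gamma'$ to be the continuous function that is

- zero on $(-\infty,0]$ and equal to $\tau_1/2$ on $[y_1,\infty)$;
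- equal to $\tau_i/2$ on $[y_i-2\nu_i,\,y_i]$;
- affine on $[y_{i+1},\,y_i-2\nu_i]$, an interval of length $\tau_i$.

Then $\gamma'$ is nondecreasing and Lipschitz. We minimize $f(u,y,z)=\gamma(y)+z^2$ with no constraints, so that every run is jumping.

This is a KL problem. Inequality (2.1) needs checking only at stationary points, where $f=0$. If $f=r>0$, then $z^2\ge r/2$ or $\gamma(y)\ge r/2$. Hence
$$\|\nabla f\|\ge\min\{\sqrt{2r},\ \gamma'(\gamma^{-1}(r/2))\},$$
and (2.1) holds with $\psi(r)=\sqrt{2r}+2\gamma^{-1}(r/2)$.

Take the eight vectors $(\pm1,\pm1,\pm1)/\sqrt3$ as the core set. By convexity, a core step of length $\Delta\ge\tau_i$ from $(0,y_i,0)$ changes $f$ by at least

$$\frac{\Delta^2}{3}-\frac{\tau_i\Delta}{2\sqrt3}>0. \tag{6.4}$$

Start at $(0,y_1,0)$ with $\Delta_0=\tau_1$. Suppose that the run has reached $(0,y_i,0)$ with step length $\tau_i$. We continue it in three stages.

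First, take $1/\tau_i$ steps along the additional direction $(\sqrt{1-\nu_i^2},-\nu_i,0)$, followed by $1/\tau_i$ steps along $(-\sqrt{1-\nu_i^2},-\nu_i,0)$. Each step decreases $f$ by $\nu_i\tau_i^2/2=2\rho(\tau_i)$. During these steps $u$ rises above $\frac12$ and returns to $0$, while $y$ falls to $y_i-2\nu_i$.

Second, take one step along $(0,-1,0)$. It ends at $(0,y_{i+1},0)$ and decreases $f$ by more than $\tau_i^2/4\ge\rho(\tau_i)$.

Third, poll only the core set until the step length equals $\tau_{i+1}$. By (6.4), all these iterations are unsuccessful.

Repeating the three stages for $i=1,2,\dots$ gives a bounded run that does not converge. ∎

## 7. Conclusions

The projection onto the working face was introduced in [15] to identify active constraints and to save evaluations. We have shown that it also governs the convergence of the iterates. With the usual quadratic forcing function, bounded jumping runs converge on every KL problem, and do so linearly on quadratic programs. Without the jump, convergence can fail on a quadratic program with simple bounds.

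Convexity together with a finite set of search directions also gives convergence (Theorem 4.5). Neither hypothesis can be dropped, as Theorem 6.1 and Part 1 of Theorem 6.4 show.

The necessity of (B) and (D) was proved using infinitely many additional directions. For nonconvex problems and a finite set of directions, we have shown that without the jump (D) suffices and $\rho(t)=t^2$ does not. We have not determined the exact condition in that setting. Our rates are asymptotic, with constants that depend on the run, and the extension to nonlinear constraints remains open.
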